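\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\sat}{\tau_{\rm sat}}

\title{On spontaneous recall in an associative memory based on neural cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We run the clique memory of Heusel, L\"owe and Vermet, with $c=\lceil\log l\rceil$ blocks of $l$ neurons and $\alpha l^2$ random messages, at a fixed positive temperature, starting from silence. How many messages does it visit, without any cue, before half of its neurons are active? We assume a threshold $\kappa c$ with $\kappa\le1$, an inverse temperature $\beta>1/\kappa$, and $\alpha$ below an explicit stability bound. Off explicit phase boundaries, the answer is, with probability tending to one, none, exactly one, or all of them. In the first two phases we find the exact exponent of the saturation time. In the first, below an explicit temperature, it strictly exceeds the barrier of the free energy as a function of the activity. We also show that in any network with non-negative weights, at any temperature, the mean time from silence to an increasing family of states is given by a minimum cut that counts activations only. The error is a factor polynomial in the size, the weights, the thresholds and $\beta$.
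\end{abstract}

\section{Introduction}

In \cite{HLV} Heusel, L\"owe and Vermet proposed an additive version of the clique memory of Gripon and Berrou \cite{GB}. Its set $V$ of $N=cl$ neurons is divided into $c$ blocks of size $l$. One stores $M$ messages $m^1,\dots,m^M$, drawn independently and uniformly among the sets that contain one neuron of each block. As in \cite{HLV} we take $c=\lceil\log l\rceil$ and $M=\lfloor\alpha l^2\rfloor$. The weight $W_{uv}$ of two distinct neurons is the number of messages containing both.

We identify a state with its set $S$ of active neurons. Neuron $v$ receives the field $h_v(S)=\sum_{u\in S\setminus\{v\}}W_{uv}$, and the retrieval dynamics makes it active if $h_v(S)\ge\kappa c$. It is shown in \cite[Section 3]{HLV} that sequential retrieval is a zero temperature dynamics for the energy
\[
H(S)=\kappa c|S|-\sum_{\{u,v\}\subset S}W_{uv}.
\]

Here we raise the temperature. Each neuron is updated at rate $1$. It then becomes active with probability $1/(1+e^{\beta(\kappa c-h_v(S))})$, and inactive otherwise. We call this process $(X_t)$ and start it at $X_0=\emptyset$. Since the model has no inhibition, it eventually \emph{saturates}, at the time
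\[
\sat=\inf\{t:|X_t|\ge N/2\}.
\]
We say that $m^\mu$ is \emph{recalled} if $X_t=m^\mu$ for some $t<\sat$. Our question is how many messages the noise alone recalls. We find a trichotomy: none, exactly one, or all $M$.

The rigorous results on this model and its relatives \cite{HLV,GHLV,LV} concern deterministic retrieval from a cue. A non-rigorous mean field theory of the Willshaw model with inhibition is given in \cite{GRS}. On the other hand, $(X_t)$ is the Glauber dynamics of a disordered ferromagnet. On dense Erd\H{o}s--R\'enyi graphs such dynamics have the metastable exponent of the Curie--Weiss model \cite{dHJ,BMP}, because a critical state contains a positive fraction of the spins and the disorder averages out. In our case a critical state has only $O(\log l)$ active neurons, so the process can select sets with very atypical weights. This resembles the Metropolis process for cliques, for which superpolynomial lower bounds are known \cite{J,CMZ}. To decide which escape route wins, however, we need the exact constants in the exponents.

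The closest general result is due to Montanari and Saberi \cite{MS}. For a fixed ferromagnet and $\beta\to\infty$, they show that the time to reach the all-plus state is governed by paths that only add plus spins. Here $\beta$ is fixed and the network grows, so the number of paths matters as much as their energy. We therefore prove a version of their principle that holds at every temperature.

Section 2 introduces the relevant barriers. Section 3 treats the dynamics of general networks with non-negative weights. Section 4 states our results on the clique memory, and Sections 5 to 7 contain their proofs. ``With high probability'' (w.h.p.) refers to the messages and to $l\to\infty$, with $\alpha,\kappa,\beta$ fixed. The symbols $\bP_S$ and $\bE_S$ refer to the dynamics started at $S$, given the messages.

\section{The barriers of the model}

Let $0<\kappa\le1$ and $\beta>1/\kappa$. Let $\theta_*>0$ solve $\theta-1+e^{-\theta}=1/\kappa$. The function $(s\kappa-1)/(e^s-1)$ increases on $(0,\theta_*]$ and decreases afterwards, and its maximum is $\kappa e^{-\theta_*}$. Put
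\[
\theta_0=\min\{\beta,\theta_*\},\qquad \alpha_c=\frac{\theta_0\kappa-1}{e^{\theta_0}-1},\qquad x_*=\frac{\alpha_c}{\alpha}.
\]
We will see that every state with more than $(x_*+\eps)c$ neurons saturates quickly. We want a message to be smaller than this, that is $x_*>1$. Our standing assumption is therefore
\begin{equation}\label{ass}
0<\kappa\le1,\qquad \beta>1/\kappa,\qquad 0<\alpha<\alpha_c.
\end{equation}

A \emph{base} $B$ is either $\emptyset$, of rank $r=0$, or a message, of rank $r=1$. Two ways of growing from a base will compete.

The first is to activate a further message. A fraction $a$ of it costs energy about $c^2f_r(a)$, where
\[
f_r(a)=(\kappa-r\alpha)a-(1+\alpha)a^2/2 .
\]
This is maximal at $a_r=(\kappa-r\alpha)/(1+\alpha)$, and $0<a_1<a_0<1$. The barriers for the rise of a message and for the fading of a single active message are
\[
R_r=\beta f_r(a_r)=\frac{\beta(\kappa-r\alpha)^2}{2(1+\alpha)},\qquad
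F=R_0-\beta f_0(1)=\frac{\beta(1+\alpha-\kappa)^2}{2(1+\alpha)}.
\]

The second is to collect unrelated neurons whose weights happen to be large. With $\psi(s,t)=s\kappa-1-\alpha t(e^s-1)$, its barrier turns out to be
\[
\Gamma_r=\beta\max_{0<\theta\le\beta}\frac{\Phi_r(\theta)}{\theta},\qquad
\Phi_r(\theta)=\int_r^\infty\Big[\max_{0\le s\le\theta}\psi(s,t)\Big]_+dt .
\]
We also write $G=\min\{\Gamma_1,R_1\}$. All these barriers are positive. For $\theta\le\beta$ the integrand vanishes when $t\ge x_*$. For $t\le x_*$ we have $\log(\kappa/(\alpha t))\ge\theta_*$, and the inner maximum is attained at
\[
s_\theta(t)=\min\{\theta,\log(\kappa/(\alpha t))\}.
\]

A \emph{profile} is a continuous non-increasing function $s:[r,z]\to[0,\infty)$. It describes a growth in which the neuron added at size $tc$ has average weight $\alpha e^{s(t)}$ to its predecessors. With $g(s)=se^s-e^s+1$, its energy and entropy are
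\[
E(x)=\int_r^x(\kappa-\alpha te^{s(t)})\,dt,\qquad \Sigma(x)=\int_r^x(1-\alpha t\,g(s(t)))\,dt .
\]
The profile is \emph{admissible} if $\inf_{r<x\le z}\Sigma(x)/(x-r)>0$.

\begin{lemma}\label{prof}
Let $r\in\{0,1\}$.
\begin{enumerate}
\item[(a)] There is $\theta_1\in[\theta_0,\beta]$ such that, for the profile $s_{\theta_1}$ on $[r,x_*]$, we have $\Sigma>0$ on $(r,x_*)$, and $\beta E-\Sigma$ increases strictly to the value $\Gamma_r$ at $x_*$. If $\beta>\theta_*$, then $\theta_1>\theta_*$.
\item[(b)] For every $\eps>0$ there is an admissible profile with $z>x_*$ and $\beta E(x)-\Sigma(y)\le\Gamma_r+\eps$ for all $r\le x\le y\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every profile satisfies $sE'-\Sigma'=\psi(s,t)$. Take $s=s_\theta$ with $\theta\in[\theta_0,\beta]$. Then $E'=(\kappa-\alpha te^\theta)_+$, which vanishes where $s_\theta<\theta$. Hence $\theta E'-\Sigma'=\psi(s_\theta(t),t)>0$ for $t<x_*$. It follows that $E$ is non-decreasing, $\beta E-\Sigma$ is strictly increasing, and
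\[
\Phi_r(\theta)=\theta E(x_*)-\Sigma(x_*),\qquad \Phi_r'(\theta)=E(x_*),\qquad (\Phi_r(\theta)/\theta)'=\Sigma(x_*)/\theta^2 .
\]
The number $\Sigma(x_*)$ is continuous and non-increasing in $\theta$. It is positive at $\theta_0$, because $\alpha tg(\theta)<\kappa e^{-\theta_*}g(\theta_*)=1$ for $t<x_*$ and $\theta\le\theta_*$. The same inequality shows that $\psi(\theta,t)/\theta$, and hence $\Phi_r(\theta)/\theta$, is non-decreasing on $(0,\theta_0]$. So the maximum defining $\Gamma_r$ is attained at $\theta_1=\sup\{\theta\in[\theta_0,\beta]:\Sigma(x_*)>0\}$. Either $\theta_1=\beta$, or $\Sigma(x_*)=0$ for $\theta=\theta_1$. In both cases $\Gamma_r=\beta E(x_*)-\Sigma(x_*)$.

Where $s_\theta=\theta$, the function $\Sigma'$ is strictly decreasing. Where $s=s_\theta(t)<\theta$ and $t<x_*$, it equals $1-\kappa(s-1+e^{-s})<0$. Thus $\Sigma(x_*)\ge0$ implies $\Sigma'(r)>0$ and $\Sigma>0$ on $(r,x_*)$. This proves (a). For (b), take $\theta\in[\theta_0,\theta_1]$ close to $\theta_1$ with $\Sigma(x_*)>0$, and continue $s_\theta$ by a constant slightly beyond $x_*$.
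\end{proof}

In particular, integration gives
\begin{equation}\label{explicit}
\Gamma_r=\frac{(\beta\kappa-1-r\alpha(e^\beta-1))^2}{2\alpha(e^\beta-1)}\quad(\beta\le\theta_*),\qquad
\Phi_0(\theta)=\frac{\kappa^2}{2\alpha}\big(2e^{-\theta_*}-e^{-2\theta_*}-e^{-\theta}\big)\quad(\theta\ge\theta_*).
\end{equation}

The next lemma will show that no mixture of the two ways of growing beats both of them.

\begin{lemma}\label{mix}
Let $d(s,b)=1+\alpha(r+b)(e^s-1-s)-sb$. There are $\delta>0$ and $\theta\in(0,\beta]$ such that $\beta\Phi_r(\theta)/\theta=\min\{\Gamma_r,R_r+\delta\}$ and
\[
\int_0^a d(s,b)\,db\ge0\qquad\text{for all }s\in[0,\theta],\ a\in[0,a_r].
\]
\end{lemma}

\begin{proof}
We have $d(s,b)=sf_r'(b)-\psi(s,r+b)$. This is affine in $b$ and positive at $b=0$, so it suffices to consider $a=a_r$. Suppose that $\int_0^{a_r}d(s,b)\,db\le0$. Then $s>0$ and $d(s,a_r)<0$, that is, $\psi(s,r+a_r)>0$. Therefore
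\[
\Phi_r(s)>\int_0^{a_r}\psi(s,r+b)\,db\ge sf_r(a_r)=sR_r/\beta .
\]
The set of such $s\in[0,\beta]$ is compact, so $\beta\Phi_r(s)/s>R_r+\delta$ on it for some $\delta>0$. Since $\Phi_r$ is continuous and vanishes near $0$, we may take for $\theta$ the smallest solution of $\beta\Phi_r(\theta)/\theta=\min\{\Gamma_r,R_r+\delta\}$.
\end{proof}

\section{The noisy dynamics}

In this section $V$ is any set of $N$ neurons, $W$ is any symmetric non-negative matrix, and $\beta>0$ is arbitrary. Each neuron may have its own real threshold in place of $\kappa c$.

Put $\pi(S)=e^{-\beta H(S)}$, so that $\pi(\emptyset)=1$. The \emph{mass} $\pi(\cA)$ of a family of states is the sum of $\pi$ over it, and $Z$ is the total mass. If $S$ and $S'$ differ in one neuron, the process jumps from $S$ to $S'$ at rate $Q(S,S')/\pi(S)$, where
\[
Q(S,S')=\frac{\pi(S)\pi(S')}{\pi(S)+\pi(S')}
\]
lies between $\frac12\min\{\pi(S),\pi(S')\}$ and $\min\{\pi(S),\pi(S')\}$. We write $\tau_\cA$ for the hitting time of $\cA$. In the process \emph{confined} to $\cA$, all jumps leaving $\cA$ are suppressed. It is again reversible with respect to $\pi$.

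We use the following standard facts on reversible chains; see \cite{AF,BdH}. Here $\rho(S,\cT)$ is the effective resistance for the conductances $Q$. It is at most the sum of $1/Q$ along any path from $S$ to $\cT$.
\begin{itemize}
\item[(R1)] $\bP_B(X_t=S)\le\pi(S)/\pi(B)$. Hence $\bP_B(\tau_\cT\le t)\le Nt\,\pi(\cT)/\pi(B)$ for $t\ge1$.
\item[(R2)] Started at $S'$, the process spends at $S$ before $\tau_\cT$ a mean time of at most $\pi(S)\min\{\rho(S,\cT),\rho(S',\cT)\}$.
\item[(R3)] Let $q$ be the total jump rate at $B$. An excursion from $B$ hits $\cT\not\ni B$ with probability $1/(q\pi(B)\rho(B,\cT))$. It spends a mean time $\pi(S)/(q\pi(B))$ at each accessible $S\ne B$.
\end{itemize}

Non-negativity of $W$ has two consequences. First,
\begin{equation}\label{sub}
H(S\cup T)-H(S)\le H(A\cup T)-H(A)\qquad\text{for }A\subset S,\ T\cap S=\emptyset .
\end{equation}
Second, if two processes use the same clocks and the same uniform variables for their updates, an inclusion between them is preserved. This remains true if we suppress any deactivations in the larger process or any activations in the smaller one. We always couple processes in this way.

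Let $\cU$ be a non-empty \emph{increasing} family, that is, one closed under taking supersets, with $\emptyset\notin\cU$. Define
\[
Q^+(\cA)=\sum_{S\in\cA}\ \sum_{v:\,S\cup\{v\}\notin\cA}Q(S,S\cup\{v\}),\qquad
\Psi=\min_{\cA}\frac{Q^+(\cA)}{\pi(\cA)},
\]
where the minimum is over all non-empty families disjoint from $\cU$. Exits from $\cA$ by a deactivation are not counted.

\begin{theorem}\label{general}
For every network with non-negative weights and every $\beta>0$,
\[
\frac1{2\Psi}\le\bE_\emptyset\tau_\cU\le\frac{N(1+\log Z)}{\Psi}.
\]
\end{theorem}

\begin{proof}
Let $\cA$ attain the minimum, and let $Y$ be the process confined to $\cA$, started from $\pi(\cdot)/\pi(\cA)$. Until the first suppressed \emph{activation} of $Y$ we have $X_t\subset Y_t$, and hence $X_t\notin\cU$. By stationarity, the mean number of suppressed activations up to time $t$ is $\Psi t$. So $\bP_\emptyset(\tau_\cU\le t)\le\Psi t$, which gives the lower bound.

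For the upper bound, join a source to each $S\notin\cU$ with capacity $\Psi\pi(S)$. Give each edge $e=(S,S\cup\{v\})$ the capacity $Q(e)$, in this direction only, and let $\cU$ be the sink. By the definition of $\Psi$, the edges at the source form a minimum cut. The max-flow min-cut theorem thus provides random paths $\gamma_S$ from $S$ to $\cU$, consisting of activations, with $\sum_S\pi(S)\,{\rm Prob}(e\in\gamma_S)\le Q(e)/\Psi$. They have length at most $N$. By Cauchy--Schwarz, every function $\varphi$ vanishing on $\cU$ satisfies
\[
\sum_S\pi(S)\varphi(S)^2\le\frac N\Psi\sum_eQ(e)(\nabla_e\varphi)^2 .
\]
So the semigroup killed on $\cU$ has norm at most $e^{-\Psi t/N}$ in $L^2(\pi)$, and
\begin{equation}\label{tail}
\bP_B(\tau_\cU>t)\le (Z/\pi(B))^{1/2}e^{-\Psi t/N}
\end{equation}
for every state $B$. Integrating the minimum of this bound and $1$ finishes the proof.
\end{proof}

We will need a local version. An \emph{increasing path} is a sequence of states in which each step adds one neuron. A \emph{cut} for $(B,\cU)$ is a family $\cC$ that meets every increasing path from $B$ to $\cU$, endpoints included. Let $\chi(B)$ be the minimum of $\pi(\cC)/\pi(B)$ over all cuts. Given a cut $\cC\not\ni B$, let $\cA(B,\cC)$ be the family of states reached from $B$ by increasing paths that avoid $\cC$. It is disjoint from $\cU$, and every activation leaving it ends in $\cC$. In particular $Q^+(\cA(B,\cC))\le N\pi(\cC)$.

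\begin{proposition}\label{local}
\begin{enumerate}
\item[(a)] $\bP_B(\tau_\cU\le t)\le Nt\,\chi(B)$ for every state $B$ and $t\ge1$.
\item[(b)] Let $\Omega$ be increasing. Suppose that $|S|\le K$ and $\chi(S)\ge\chi$ for all $S\in\Omega\setminus\cU$. Then the process confined to $\Omega$ and started at $B\in\Omega$ hits $\cU$ in mean time at most $2^{K+1}N\chi^{-1}(1+\log(Z/\pi(B)))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\cC$ be a minimal cut. We may assume $B\notin\cC$. Dominate $X$ as above by the process confined to $\cA(B,\cC)$, now started at $B$. By (R1), the mean number of suppressed activations up to time $t$ is at most $Nt\,\pi(\cC)/\pi(B)$.

(b) Let $\cA\subset\Omega\setminus\cU$ and $S\in\cA$. Consider the edges counted in $Q^+(\cA)$ whose lower end contains $S$. Their lighter endpoints form a cut for $(S,\cU)$, so their total conductance is at least $\chi\pi(S)/2$. Each edge arises for at most $2^K$ states $S$. Hence $Q^+(\cA)\ge2^{-K-1}\chi\,\pi(\cA)$. Increasing paths do not leave $\Omega$, so the proof of \eqref{tail} applies to the confined process.
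\end{proof}

\begin{rem}
Theorem \ref{general} is a finite temperature form of the duality between tilted cutwidth and tilted cut in \cite[Theorem 3.1]{MS}. Unlike Cheeger's inequality, it loses no square. Comparisons with a confined dynamics are common in nucleation theory, see e.g.\ \cite{CM}, and the passage from flows to eigenvalues is that of Sinclair \cite{S}. In the clique memory, $\log(Z/\pi(B))$ is polynomial in $l$. So for $K=O(c)$ the bound in Proposition \ref{local}(b) is $e^{O(c)}/\chi$.
\end{rem}

\section{The number of recalled messages}

We return to the clique memory. In the following theorem, probability refers to both the messages and the dynamics.

\begin{theorem}\label{main}
Assume \eqref{ass} and let $X_0=\emptyset$. The following holds with probability tending to $1$ as $l\to\infty$.
\begin{enumerate}
\item If $\Gamma_0<R_0$, no message is recalled, and $\sat=e^{(\Gamma_0+o(1))c^2}$.
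\item If $\Gamma_0>R_0$ and $\min\{\Gamma_1,R_1\}<F$, exactly one message is recalled, and $\sat=e^{(R_0+o(1))c^2}$.
\item If $\Gamma_0>R_0$ and $\min\{\Gamma_1,R_1\}>F$, all $M$ messages are recalled, and their first visits all occur at times $e^{(R_0+o(1))c^2}$.
\end{enumerate}
\end{theorem}

\begin{rem}
We have $R_1>F$ if and only if $\kappa>\frac12+\alpha$, and $\Gamma_0,\Gamma_1\to\infty$ as $\alpha\to0$. So at small load the network recalls everything if $\kappa>\frac12$, and a single message if $\kappa\le\frac12$. All three phases can occur as the load varies. For $\kappa=0.6$ and $\beta=2.5$, formula \eqref{explicit} gives phase 3 for $\alpha<0.0182$, phase 2 for $0.0183<\alpha<0.0254$, and phase 1 for $0.0255<\alpha<\alpha_c\simeq0.0447$. We do not treat the phase boundaries, and we do not determine the exponent of $\sat$ in phase 3.
\end{rem}

In mean field models one reads off escape times from the free energy as a function of the order parameter. Here this would predict that $\sat$ is about $\max_k1/Z_k$, where $Z_k=\sum_{|S|=k}e^{-\beta H(S)}$. At low temperature the prediction fails even in the exponent.

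\begin{theorem}\label{gap}
Assume \eqref{ass} and $\beta>\theta_*$. There is $\delta>0$ such that w.h.p.\ $Z_k\ge e^{-(\Gamma_0-2\delta)c^2}$ for all $k\le N/2$. Hence, if $\Gamma_0<R_0$, then with probability tending to $1$
\[
\sat\ge e^{\delta c^2}\max_{k\le N/2}1/Z_k .
\]
\end{theorem}

\begin{rem}
The hypotheses hold for $\kappa=0.9$, $\alpha=0.1$ and every $\beta\ge2$, where \eqref{explicit} gives $\Gamma_0<0.29\beta<R_0$. The reason for the gap is that the sets of a given size that dominate $Z_k$ cannot be extended cheaply to larger ones. No such gap occurs in the models of \cite{dHJ,BMP}.
\end{rem}

\section{Construction of the cuts}

We begin with an exponential estimate. For a set $I$ of indices, let $W^I$ be the matrix built from the messages with indices outside $I$. It is independent of the messages in $I$, so in applications the set $S$ below may depend on those.

\begin{lemma}\label{laplace}
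Fix $K,a,\bar\theta>0$ with $a\bar\theta<2$. Uniformly in $|I|\le K$, $|S|\le Kc$ and $|\theta_{uv}|\le\bar\theta$,
\[
\mathbb E\Big[e^{\sum\theta_{uv}W^I_{uv}};\ |S\cap m^\nu|\le ac\ \text{ for all }\nu\notin I\Big]\le\exp\Big(\alpha\sum(e^{\theta_{uv}}-1)+o(1)\Big).
\]
Both sums run over the pairs of neurons of $S$ in different blocks.
\end{lemma}

\begin{proof}
The expectation factorizes over the messages. A message meets $S$ in exactly a given pair with probability $l^{-2}(1-O(c/l))$. So each factor is at most
\[
1+l^{-2}\sum(e^{\theta_{uv}}-1)+O(c^3l^{-3})+\sum_{3\le j\le ac}(Kc/l)^je^{\bar\theta j^2/2}.
\]
The logarithm of the $j$-th term is convex in $j$. It is $-3c+O(\log c)$ at $j=3$ and $-\Omega(c^2)$ at $j=ac$. Hence the last sum is $l^{-3+o(1)}$. Now use $1+x\le e^x$.
\end{proof}

\begin{lemma}\label{typical}
Fix $p$. W.h.p.\ any two messages share at most four neurons. Moreover, uniformly over all disjoint subsets $A_1,\dots,A_p$ of $p$ different messages, the sum of the weights inside $\bigcup A_i$ is
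\[
\frac12\sum_i|A_i|^2+\frac\alpha2\Big(\sum_i|A_i|\Big)^2+o(c^2).
\]
\end{lemma}

\begin{proof}
The first claim holds because $M^2c^5l^{-5}\to0$. The $p$ messages themselves then contribute $\frac12\sum|A_i|^2+O(c)$. For the others, apply Lemma \ref{laplace} with $a=1$ and a small constant $\theta_{uv}$ of either sign, noting that only $O(c)$ pairs lie in a common block. A deviation of $\eps c^2$ has probability $e^{-\Omega(c^2)}$, and there are $e^{O(c)}$ choices of messages and subsets.
\end{proof}

In particular, for a base $B$ of rank $r$ and a subset $A$ of a message other than $B$,
\begin{equation}\label{piece}
H(B\cup A)-H(B)=c^2f_r(|A|/c)+o(c^2).
\end{equation}

Next we show that, below the size $x_*c$, adding unrelated neurons costs free energy. Put
\[
\Lambda(x,y)=\frac\beta{\theta_0}\int_x^y\psi(\theta_0,t)\,dt=\frac{\alpha\beta(e^{\theta_0}-1)}{\theta_0}\int_x^y(x_*-t)\,dt .
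\]

\begin{lemma}\label{helper}
Fix $K$. W.h.p.\ the following holds for all $|I|\le2$, $P\subset\bigcup_{\mu\in I}m^\mu$ and $n\le Kc$. The states $S$ with $|S|=n$, $S\cap\bigcup_{\mu\in I}m^\mu=P$ and $|S\cap m^\nu|\le a_0c+1$ for all $\nu\notin I$ have total mass at most
\[
\pi(P)\exp\big(-c^2\Lambda(|P|/c,n/c)+o(c^2)\big).
\]
\end{lemma}

\begin{proof}
Since $\theta_0\le\beta$, the mass is at most $\pi(P)\big(\sum_Se^{-\theta_0(H(S)-H(P))}\big)^{\beta/\theta_0}$. We have $a_0\theta_0<\kappa\theta_*<1+\kappa\le2$, so Lemma \ref{laplace} applies to the pairs not contained in $P$. With $k=n-|P|$, it bounds the mean of the inner sum by
\[
N^k\exp\big(-\theta_0\kappa ck+\alpha(e^{\theta_0}-1)(k|P|+k^2/2)+o(1)\big).
\]
Use $\log N=c+O(\log c)$, Markov's inequality with a factor $e^{c^{3/2}}$, and a union bound over $e^{O(c)}$ choices.
\end{proof}

Let $B$ be a base of rank $r$. The \emph{overlap} of a state $S$ is the maximum of $|S\cap m|$ over the messages $m\ne B$. Call $S\supset B$ \emph{critical} if its overlap is $\lceil a_rc\rceil$. By \eqref{piece} and Lemma \ref{helper}, uniformly for bounded $y$,
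\begin{equation}\label{gate}
\pi(S\text{ critical},\ |S|=yc)\le\pi(B)\exp\big(-c^2(R_r+\Lambda(r+a_r,y)-o(1))\big).
\end{equation}
Let $\cU_B$ be the increasing family of states with $|S\cup B|\ge x_*c$ or with overlap at least $a_rc$.

\begin{proposition}\label{cut}
There is $\delta>0$ such that w.h.p.\ every base $B$ has a cut $\cC_B$ for $(B,\cU_B)$ that consists of the critical states of size at most $\lceil x_*c\rceil$ and of a family $\cD_B$ with
\[
\pi(\cD_B)\le\pi(B)\exp\big(-c^2(\min\{\Gamma_r,R_r+\delta\}-o(1))\big).
\]
In particular, $\pi(\cC_B)\le\pi(B)\exp(-c^2(\min\{\Gamma_r,R_r\}-o(1)))$.
\end{proposition}

\begin{proof}
We use fractional moments, as Lyons and Pemantle \cite{LP} do for networks on trees, but with an exponent that depends on the level. Take $\delta$ and $\theta$ from Lemma \ref{mix}. Let $z\le x_*$ be the right end of the support of the integrand of $\Phi_r(\theta)$. Put $k=\lfloor(z-r)c\rfloor$, $t_j=r+j/c$ and $s_j=s_\theta(t_j)$.

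An increasing path from $B$ that does not enter $\cU_B$ at a critical state begins with $k$ steps $S_j=B\cup\{v_1,\dots,v_j\}$ such that $S_k$ has overlap less than $a_rc$. It suffices to cut these sequences $(v_1,\dots,v_k)$. Write $\Delta_j=H(S_j)-H(S_{j-1})$. On the tree of their initial segments, define $C=1$ at depth $k$ and
\[
C(v_1,\dots,v_{j-1})=\min\Big\{1,\sum_{v_j}e^{-\beta\Delta_j}C(v_1,\dots,v_j)\Big\}.
\]
At each node we either put its state into the cut or cut all its subtrees. By induction this gives a family $\cD_B$ of mass at most $\pi(B)C_0$, where $C_0$ is the value at the root.

Raise the recursion at level $j$ to the power $s_j/\beta\le1$ and use subadditivity. Since $C\le1$ and $\theta\ge s_1\ge s_2\ge\cdots$, we may then lower the exponent of $C(v_1,\dots,v_j)$ to $s_{j+1}/\beta$ and iterate. This gives
\[
C_0^{\theta/\beta}\le\Xi:=\sum_{(v_1,\dots,v_k)}\exp\Big(-\sum_{j=1}^ks_j\Delta_j\Big).
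\]
We show that the mean of $\Xi$ on the event of Lemma \ref{typical} is at most $e^{-(\Phi_r(\theta)-o(1))c^2}$. Markov's inequality and a union bound over $B$ then finish the proof.

Given a sequence, let $I$ index the messages other than $B$ that meet $S_k$ in more than $c/\beta$ neurons. Since messages share at most four neurons, $|I|\le\beta x_*$. Divide the neurons of $S_k\setminus B$ that lie in these messages into disjoint \emph{pieces}, one for each message. Let $P$ be the union of $B$ and the pieces. There are $e^{O(c\log c)}$ choices for $I$, the pieces and the positions of their neurons in the sequence. Fix one, and condition on $B$ and the messages in $I$.

For $v_j\in P$, let $b_jc$ be its rank within its piece, and let $p_jc=|P\cap S_j|$, so that $p_j\ge r+b_j$. Apply Lemma \ref{typical} to the sets $P\cap S_j$ and sum by parts. This shows that the pairs inside $P$ contribute
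\[
c\sum_{j:\,v_j\in P}s_j(b_j+\alpha p_j)+o(c^2)
\]
to $-\sum s_j\Delta_j$. The remaining pairs receive no weight from $B$ or the messages in $I$. We treat them by Lemma \ref{laplace} with $a=1/\beta$ and $\bar\theta=\beta$. Each neuron outside $P$ can be chosen in at most $N$ ways. The mean contribution of our choice to $\Xi$ is therefore at most
\[
\exp\Big(-c\sum_{j=1}^k\psi(s_j,t_j)-c\sum_{j:\,v_j\in P}\big[1+\alpha p_j(e^{s_j}-1-s_j)-s_jb_j\big]+o(c^2)\Big).
\]
The first sum is $c\Phi_r(\theta)+O(1)$, and the bracket is at least $d(s_j,b_j)$.

Consider one piece, of size $ac\le a_rc$. Let $\bar s\le\theta$ be the average of its $s_j$ with weights $r+b_j$. Jensen's inequality gives $\sum(r+b_j)(e^{s_j}-1-s_j)\ge\sum(r+b_j)(e^{\bar s}-1-\bar s)$. Since $s_j$ is non-increasing and $b_j/(r+b_j)$ is non-decreasing, Chebyshev's sum inequality gives $\sum s_jb_j\le\bar s\sum b_j$. So, by Lemma \ref{mix},
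\[
\sum_jd(s_j,b_j)\ge\sum_jd(\bar s,b_j)=c\int_0^ad(\bar s,b)\,db+O(1)\ge-O(1).
\]
This proves the bound on $\Xi$. The last assertion follows from \eqref{gate}.
\end{proof}

\section{Upper bounds on the saturation time}

We first show that $x_*c$ is a point of no return.

\begin{lemma}\label{explode}
Fix $x>x_*$. There is $\delta>0$ such that w.h.p.\ the following holds for all states $S$.
\begin{enumerate}
\item[(a)] If $xc\le|S|\le c^2$, the total rate of activations is at least $l^\delta$.
\item[(b)] If $|S|\ge c^2$, at least $0.95N$ neurons have field at least $2c$.
\item[(c)] If $|S|\ge xc$, then with $\bP_S$-probability $1-o(1)$, uniformly in $S$, we have $\sat\le N^2$ and $|X_t|>x_*c$ for all $t\le\sat$.
\end{enumerate}
\end{lemma}

\begin{proof}
W.h.p.\ each neuron lies in $(1+o(1))\alpha l$ messages and each pair in at most $c$. Hence every set $S'$ of at most $c^2$ neurons meets $(1+o(1))\alpha l|S'|$ messages.

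Fix $S$ with $|S|\le c^2$ and a block, and let $S'$ be the part of $S$ outside this block. Given the other blocks, the messages meeting $S'$ choose their neurons in this block like balls thrown into $l$ bins, and $h_v(S)$ is at least the number of balls in $v$. Occupation numbers are negatively associated, so Chernoff bounds apply to the number of bins with at least a given load \cite{DR}. The failure probabilities below are $\exp(-l^{\Omega(1)})$, which allows a union bound over $S$ and the block. As fields increase with $S$, it suffices to treat $|S|=\lceil xc\rceil$ in (a) and $|S|=c^2$ in (b).

(a) We may assume $\alpha x<\kappa$. Put $s=\min\{\beta,\log(\kappa/(\alpha x))\}$. Since $x>x_*$,
\[
1-\alpha xg(s)-\beta(\kappa-\alpha xe^s)=-\psi(s,x)>0 .
\]
Choose a block containing $O(1)$ neurons of $S$. A bin receives at least $\alpha xe^sc$ balls with probability $e^{-(\alpha xg(s)+o(1))c}$. So at least $e^{(1-\alpha xg(s)-o(1))c}$ neurons have such a field. All but $c^2$ of them are inactive, and each of these is activated at rate at least $\frac12e^{-\beta c(\kappa-\alpha xe^s)}$.

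(b) For all blocks but at most one we have $|S'|\ge c^2/2$. In such a block the mean number of bins with fewer than $2c$ balls is $o(l)$, so there are at most $l/100$ of them.

(c) Apply (a) with some $x'\in(x_*,x)$. While $c^2\le|X_t|<N/2$, part (b) gives an activation rate of at least $0.4N$ and a deactivation rate of at most $0.1N$. So on the whole range $x'c\le|X_t|<N/2$, the jump rate is at least $1$ and each jump is an activation with probability at least $4/5$. Comparison with a biased random walk gives the claim.
\end{proof}

Next we construct many cheap increasing paths. The tool is a truncated second moment argument, of the kind used for dense subgraphs of logarithmic size in \cite{BBSV}.

\begin{lemma}\label{paths}
Let $s$ be an admissible profile on $[r,z]$ and $\eps>0$. Put $k=\lfloor(z-r)c\rfloor$ and $t_j=r+j/c$. W.h.p.\ every base $B$ of rank $r$ has at least $c^2/2$ random increasing paths $B=S_0\subset\dots\subset S_k$, which draw their new neurons from pairwise disjoint sets, such that each of them satisfies, for all $j$,
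\begin{equation}\label{flow}
H(S_j)-H(B)\le(E(t_j)+\eps)c^2,\qquad
\sum_S{\rm Prob}(S_j=S)^2\le\exp\Big(c^2\big(\eps-\min_{y\ge t_j}\Sigma(y)\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $B$. Choose disjoint sets $U_{i,j}\subset V\setminus B$ for $i\le c^2$ and $j\le k$, each of size $n=\lfloor l/c^5\rfloor$, with $U_{i,j}$ in block $j$ modulo $c$. Let $V'$ be their union with $B$, so that $|V'|=O(l/c^2)$.

Take a Poisson number, of mean $(1-1/c)M$, of the messages other than $B$. Enough messages are available except with probability $e^{-\Omega(M/c^2)}$. For each pair in $V'$, count those that meet $V'$ in exactly this pair. The counts are independent and Poisson. After thinning we obtain independent Poisson variables $W'_{uv}\le W_{uv}$ of mean $\alpha'=\alpha(1-2/c)$, for the pairs in different blocks that are not contained in $B$.

Different $i$ involve disjoint pairs. So it suffices to construct a path through $U_{i,1},\dots,U_{i,k}$ from $W'$ with probability $1-o(1)$. Then half of the $i$ succeed except with probability $e^{-\Omega(c^2)}$, and we can sum over $B$.

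Fix $i$ and put $s_j=s(t_j)$. For $v\in\prod_jU_{i,j}$ let $S_j=B\cup\{v_1,\dots,v_j\}$. To each pair $\{u,v_j\}$ with $u\in S_{j-1}$ in another block, attach the factor
\[
\exp\big(s_jW'_{uv_j}-\alpha'(e^{s_j}-1)\big),
\]
which has mean $1$. There are $t_jc+O(1)$ such pairs for each $j$. Let $L(v)$ be the product of all the factors. For $J\subset\{1,\dots,k\}$, let $L_J(v)$ be the product over the pairs inside $B\cup\{v_j:j\in J\}$.

Under the law tilted by $L(v)$, the variables $W'_{uv_j}$ are independent and Poisson with mean $\alpha'e^{s_j}$, and the logarithm of a factor has mean $\alpha'g(s_j)$. Since $g(s_j)$ is non-increasing in $j$, the tilted mean of $\log L_J(v)$ is at most
\[
\alpha\sum_{j\le|J|}(rc+j-1)g(s_j)\le c|J|-c^2\Sigma(t_{|J|}).
\]
Choose $\eta>0$ with $3\eta\le\inf\Sigma(x)/(x-r)$ and $3\eta z\le\eps$. Call $v$ \emph{good} if the first inequality of \eqref{flow} holds for all $j$ with $W'$ in place of $W$, and
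\[
\log L_J(v)\le(1+\eta)c|J|-c^2\Sigma(t_{|J|})\qquad\text{for all }J.
\]
Under the tilted law, the first condition holds with probability $1-o(1)$ by Chebyshev's inequality. The second fails for a given $J$ with probability $e^{-\Omega(c|J|)}$ by a Chernoff bound, and these probabilities sum to $o(1)$ over $J\ne\emptyset$. Hence $\xi(v)=L(v)\mathbf 1_{\{v\text{ good}\}}$ has mean $1-o(1)$.

Suppose that $v$ and $v'$ agree exactly on $J$. Then $L(v)L(v')/L_J(v)$ has mean $1$, so $\mathbb E\,\xi(v)\xi(v')$ is at most the bound imposed on $L_J$. Such pairs form a fraction of at most $n^{-|J|}$ of all pairs. They contribute to $n^{-2k}\sum_{v,v'}\mathbb E\,\xi(v)\xi(v')$ at most
\begin{equation}\label{second}
\exp\big(2\eta c|J|-c^2\Sigma(t_{|J|})\big)\le e^{-\eta c|J|}.
\end{equation}
Summing over $J$ shows that $n^{-k}\sum_v\xi(v)\to1$ in probability.

Now draw $v$ with probability proportional to $\xi(v)$. The first inequality of \eqref{flow} holds because $W\ge W'$. Two draws have the same $S_j$ only if $J\supset\{1,\dots,j\}$. Summing the left side of \eqref{second} over these $J$ and applying Markov's inequality gives the second inequality, for all $j$, with probability $1-o(1)$.
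\end{proof}

\begin{proposition}\label{upper}
Let $\eps>0$. W.h.p.\ the following holds.
\begin{enumerate}
\item[(a)] $\bP_\emptyset(\sat\le e^{(\Gamma_0+\eps)c^2})=1-o(1)$.
\item[(b)] If $G<F$, then $\bP_\emptyset(\sat\le e^{(R_0+\eps)c^2})=1-o(1)$.
\item[(c)] If $G<F$, then $\bP_m(|X_t\cap m|\ge a_0c\text{ for all }t\le\sat)=1-o(1)$, uniformly over the messages $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove (a) and (b) with $O(\eps)$ in place of $\eps$. Take the profiles of Lemma \ref{prof}(b) for $r=0,1$, and choose $x>x_*$ smaller than both right endpoints. By Lemma \ref{explode}(c) we only have to reach $\cU=\{S:|S|\ge xc\}$. All cuts below refer to this family.

Let $S\notin\cU$ contain a base $B$ of rank $r$. Since $|S|=O(c)$, one of the random paths of Lemma \ref{paths} never adds a neuron of $S$. A cut for $(S,\cU)$ meets every path $(S\cup S_j)_j$. So for some $j$ it contains $S\cup S_j$ with probability at least $1/(k+1)$. By Cauchy--Schwarz and \eqref{flow}, it then contains at least $(k+1)^{-2}\exp(c^2(\min_{y\ge t_j}\Sigma(y)-\eps))$ such states. By \eqref{sub} and \eqref{flow}, each has mass at least $\pi(S)e^{-\beta(E(t_j)+\eps)c^2}$. Thus
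\[
\chi(S)\ge e^{-(\Gamma_r+O(\eps))c^2}.
\]
With $r=0$, Proposition \ref{local}(b) gives (a).

Now let $G<F$ and fix a message $m$. We claim that
\begin{equation}\label{chiG}
\chi(S)\ge e^{-(G+O(\eps))c^2}\qquad\text{for all }S\supset m .
\end{equation}
If $G=\Gamma_1$, this has just been shown. Otherwise $G=R_1<F$. Then $a_1<\frac12$, so $f_1(1)\le f_1(a)$ on $[0,1]$. Starting from $S$, complete a bounded number of other messages, one after another, until $\cU$ is reached. By \eqref{sub} and \eqref{piece}, during each completion $\beta H$ rises by at most $(R_1+o(1))c^2$, and its net change is at most $o(c^2)$. Every cut meets this path, which proves \eqref{chiG}.

For an arbitrary $S$, first complete $m$. By \eqref{sub} and \eqref{piece}, $\beta H$ rises on the way by at most $(R_0+o(1))c^2$, and its net change is at most $((R_0-F)_++o(1))c^2$. Both bounds improve to $o(c^2)$ if $S$ lies in $\Omega=\{S:|S\cap m|\ge a_0c\}$. A cut for $S$ either meets this path or is a cut for $S\cup m$. Moreover $(R_0-F)_++G<R_0$, because $G<F$ and $G\le R_1<R_0$. Hence $\chi(S)\ge e^{-(R_0+O(\eps))c^2}$ for all $S$, which gives (b).

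We also obtain \eqref{chiG} for all $S\in\Omega$. So the process confined to $\Omega$ reaches $\cU$ from $m$ in mean time at most $e^{(G+O(\eps))c^2}$. It agrees with $X$ until $X$ leaves $\Omega$. Now $X$ dominates the process confined to the subsets of $m$. By (R1) and \eqref{piece}, the latter keeps at least $a_0c$ neurons up to time $e^{(F-\eps)c^2}$, with probability $1-o(1)$. Taking $\eps$ small compared with $F-G$ proves (c).
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{gap}}

We work on the intersection of the events of Sections 5 and 6. Put $\eta=G/(2\beta\kappa)$. One more lemma describes what happens once the state is almost contained in a message.

\begin{lemma}\label{settle}
There is $\zeta>0$ such that, for every message $m$ and every $S$ with $|S\setminus m|\le\eta c$,
\[
\bP_S(\tau_{\cU_m}<\tau_{\{\emptyset,m\}})\le e^{-\zeta c^2}.
\]
If $G>F$, the same holds with $\{\emptyset\}$ in place of $\{\emptyset,m\}$.
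\end{lemma}

\begin{proof}
Let $(\cT,D)=(\{\emptyset,m\},0)$ in the first case and $(\cT,D)=(\{\emptyset\},F)$ in the second. By \eqref{piece}, each $A\subset m$ is joined to $\cT$ by a monotone path on which $\beta H$ exceeds $\beta H(A)$ by at most $(D+o(1))c^2$. By (R2), the mean time that $X$ spends in the subsets of $m$ before $\tau_\cT$ is thus at most $e^{(D+o(1))c^2}$.

Adding a neuron raises $H$ by at most $\kappa c$. So every state between $m$ and $S\cup m$ has mass at least $\pi(m)e^{-Gc^2/2}$, which exceeds $\pi(\cC_m)$. All these states therefore belong to $\cA=\cA(m,\cC_m)$. Within $\cA$, the resistance between $S\cup m$ and $m$ is at most $e^{(G/2+o(1))c^2}/\pi(m)$.

Start the process $Y$ confined to $\cA$ at $S\cup m$, and run it until it has spent the time $T=e^{(G+D)c^2/2}$ at $m$. By (R2), (R3) and Proposition \ref{cut}, the mean number of suppressed activations is at most
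\[
\frac{N\pi(\cC_m)}{\pi(m)}\big(e^{(G/2+o(1))c^2}+T\big)\le e^{-(G-D-o(1))c^2/2}.
\]
If there is none, then $X\subset Y$ throughout. In that case $X$ spends a time of at least $T$ in the subsets of $m$ before it hits $\cU_m$. By Markov's inequality, the probability that it spends this much time there before $\tau_\cT$ is at most $e^{-(G-D-o(1))c^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The family $\cU_\emptyset$ contains all messages and all saturated states. By Propositions \ref{local}(a) and \ref{cut}, with probability $1-o(1)$ it is not hit before time $\exp((\min\{\Gamma_0,R_0\}-\eps)c^2)$. This gives all the lower bounds on times. The upper bounds on $\sat$ in cases 1 and 2 are in Proposition \ref{upper}. From now on, ``critical'' refers to the base $\emptyset$.

\emph{Case 1.} Choose $x>x_*$ such that $\Lambda(a_0,y)\ge0$ for $a_0\le y\le x$. By \eqref{gate} and (R1), with probability $1-o(1)$ no critical state of size at most $\lceil xc\rceil$ is visited before time $e^{(R_0-\eps)c^2}$. Since $\Gamma_0<R_0$, none is visited before $\sat$. The overlap changes by at most one per jump, so no message is recalled before the size first reaches $xc$. After that, by Lemma \ref{explode}(c), the size stays above $x_*c>c$ until $\sat$.

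\emph{Cases 2 and 3.} Let $\cW$ be the family of states that lie outside $\cU_B$ for at least one base $B$, and let $\sigma\le\sat$ be its exit time. Let $\cT$ be the family of all messages in case 2, and let it consist of one fixed message in case 3. We claim that, uniformly in this choice,
\begin{equation}\label{claim}
\bP_\emptyset(\sigma<\tau_\cT)\le e^{-\Omega(c^2)}.
\end{equation}

Call an excursion of $X$ from $\emptyset$ \emph{decisive} if it hits $\cT$ or leaves $\cW$, and \emph{bad} if it leaves $\cW$ before hitting $\cT$. The excursions are i.i.d., so the left side of \eqref{claim} equals $\bP(\text{bad})/\bP(\text{decisive})$. Let $q$ be the jump rate at $\emptyset$. By (R3) and \eqref{piece}, applied along an increasing path to a message in $\cT$,
\[
\bP(\text{decisive})\ge q^{-1}e^{-(R_0+o(1))c^2}.
\]

Split $\cC_\emptyset$ into $\cC'$ and $\cC''$, where $\cC''$ consists of its critical states that have at most $\eta c$ neurons outside some message. Since $\Gamma_0>R_0$, Proposition \ref{cut} and \eqref{gate} give, for some $\zeta'>0$,
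\[
\pi(\cC')\le e^{-(R_0+\zeta')c^2},\qquad \pi(\cC'')\le e^{-(R_0-o(1))c^2}.
\]
Let $Y$ be the process confined to $\cA(\emptyset,\cC_\emptyset)$, started at $\emptyset$. Singletons are too heavy to lie in $\cC_\emptyset$, so $X$ and $Y$ leave $\emptyset$ together. If $Y$ returns to $\emptyset$ without a suppressed activation, then $X$ has also returned, without entering $\cU_\emptyset$. So the first excursion of $X$ can be bad only if an activation is suppressed during the first excursion of $Y$.

Consider the first suppressed activation. By (R3), it occurs in this excursion and is directed to $\cC'$ with probability at most $N\pi(\cC')/q$. The same holds for $\cC''$. In the latter case $X$ has, at that moment, at most $\eta c$ neurons outside a message. By the strong Markov property and Lemma \ref{settle} (its first part in case 2, its second part in case 3), the excursion is then bad with probability at most $e^{-\zeta c^2}$. Hence
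\[
\bP(\text{bad})\le Nq^{-1}\big(\pi(\cC')+e^{-\zeta c^2}\pi(\cC'')\big),
\]
and \eqref{claim} follows.

In case 2, \eqref{claim} shows that some message is recalled. Let $m$ be the first. By Proposition \ref{upper}(c), at least $a_0c$ of its neurons stay active until $\sat$. Since any other message shares at most four neurons with $m$, no other message is recalled.

In case 3, we sum \eqref{claim} over the $M=e^{O(c)}$ messages and find that all of them are visited before $\sigma$. It remains to bound the times of these visits. Here $R_0>R_1>F$, so $f_0(1)>0$ and $f_0\ge0$ on $[0,1]$. Lemma \ref{helper} with $|I|\le1$ and \eqref{piece} give $\pi(\cW)\le e^{o(c^2)}$. By (R2),
\[
\bE_\emptyset\min\{\sigma,\tau_{\{m\}}\}\le\pi(\cW)\,\rho(\emptyset,\{m\})\le e^{(R_0+o(1))c^2}
\]
for every message $m$. Markov's inequality and a union bound complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
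Let $s=s_{\theta_1}$ be the profile of Lemma \ref{prof}(a) for $r=0$, with energy $E$ and entropy $\Sigma$. For $x\in(0,x_*]$, let $\bar s$ be the constant with $\int_0^xte^{\bar s}dt=\int_0^xte^{s(t)}dt$. The constant profile $\bar s$ on $[0,x]$ has final energy $E(x)$. Denote its final entropy by $\bar\Sigma(x)$.

Since $g(s)$ is a strictly convex function of $e^s$, Jensen's inequality gives $\bar\Sigma(x)\ge\Sigma(x)$. The inequality is strict at $x=x_*$, because $s(0)=\theta_1>\theta_*=s(x_*)$. So $\bar\Sigma(x)>0$ on $(0,x_*]$. The entropy of a constant profile is concave, so all these profiles are admissible. By Lemma \ref{prof}(a), the continuous function $\beta E-\bar\Sigma$ is smaller than $\Gamma_0$ everywhere on $[0,x_*]$. Write its maximum as $\Gamma_0-4\delta$. Lemma \ref{paths} with $j=k$ shows that, for each fixed $x\in(0,x_*]$, w.h.p.
\[
Z_{\lfloor xc\rfloor}\ge e^{-(\Gamma_0-3\delta)c^2}.
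\]

To pass to all sizes we use
\[
(k+1)Z_{k+1}=\sum_{|S|=k}\pi(S)\sum_{v\notin S}e^{\beta(h_v(S)-\kappa c)} .
\]
For $k<N/2$ this gives $Z_{k+1}\ge e^{-\beta\kappa c}Z_k$. Together with $Z_0=1$, a sufficiently fine finite grid of values of $x$ therefore yields $Z_k\ge e^{-(\Gamma_0-2\delta)c^2}$ for all $k\le\lceil x'c\rceil$, with some $x'>x_*$. For $x'c\le k<N/2$, the inner sum is at least $k+1$ by Lemma \ref{explode}(a) and (b), so $Z_{k+1}\ge Z_k$. This proves the first assertion. The second follows from case 1 of Theorem \ref{main}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AF} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{BBSV} P. Balister, B. Bollob\'as, J. Sahasrabudhe and A. Veremyev. Dense subgraphs in random graphs. \emph{Discrete Appl. Math.} 260, 2019.

\bibitem{BdH} A. Bovier and F. den Hollander. \emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.

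\bibitem{BMP} A. Bovier, S. Marello and E. Pulvirenti. Metastability for the dilute Curie--Weiss model with Glauber dynamics. \emph{Electron. J. Probab.} 26, 2021.

\bibitem{CM} R. Cerf and F. Manzo. Nucleation and growth for the Ising model in $d$ dimensions at very low temperatures. arXiv:1102.1741.

\bibitem{CMZ} Z. Chen, E. Mossel and I. Zadik. Almost-linear planted cliques elude the Metropolis process. \emph{Proc. SODA}, 2023.

\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.

\bibitem{GRS} D. Golomb, N. Rubin and H. Sompolinsky. Willshaw model: associative memory with sparse coding and low firing rates. \emph{Phys. Rev. A} 41, 1990.

\bibitem{GB} V. Gripon and C. Berrou. Sparse neural networks with large learning diversity. \emph{IEEE Trans. Neural Netw.} 22, 2011.

\bibitem{GHLV} V. Gripon, J. Heusel, M. L\"owe and F. Vermet. A comparative study of sparse associative memories. arXiv:1512.08892.

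\bibitem{HLV} J. Heusel, M. L\"owe and F. Vermet. On the capacity of a new model of associative memory based on neural cliques. arXiv:1411.1224.

\bibitem{dHJ} F. den Hollander and O. Jovanovski. Glauber dynamics on the Erd\H{o}s--R\'enyi random graph. arXiv:1912.10591.

\bibitem{J} M. Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures Algorithms} 3, 1992.

\bibitem{LV} M. L\"owe and F. Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217.

\bibitem{LP} R. Lyons and R. Pemantle. Random walk in a random environment and first-passage percolation on trees. \emph{Ann. Probab.} 20, 1992.

\bibitem{MS} A. Montanari and A. Saberi. Convergence to equilibrium in local interaction games and Ising models. arXiv:0812.0198.

\bibitem{S} A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combin. Probab. Comput.} 1, 1992.

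\end{thebibliography}
\end{document}
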